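# Error bounds for a convex approximation of multistage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recourse models with any number of stages, integer variables in every stage, and random costs and right-hand sides. For two stages, such models are known to be close to convex models when the right-hand side is dispersed. We prove this for the multistage case. The approximation replaces the mixed-integer feasible set of each stage by one convex set, which does not depend on the costs, the distributions or the other stages. Its error is bounded by a weighted sum, over the stages, of the total variations of the right-hand side densities. The constant is polynomial in the stage dimensions and the largest subdeterminant. The approximation also yields a feasible mixed-integer policy whose optimality gap is at most twice this bound. No convex approximation has an error of smaller order, even for normal distributions. Binary variables and deterministic side constraints are allowed.

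## 1. Introduction

Multistage mixed-integer recourse (MIR) models describe indivisible decisions that are taken while information arrives over time. Their cost-to-go functions are non-convex, so convex methods such as stochastic dual dynamic programming [9] do not apply directly. Methods for the integer case rely on binary state variables or on hierarchies of strengthened cuts [13, 19].

For two stages there is another option, which is to solve a convex model with a provably small error. This approach began with simple integer recourse [6]. It was extended to totally unimodular recourse [11], general mixed-integer recourse [10, 17] and mean-risk models [14], and it has been refined in [7, 18]. Van Beesten and Romeijnders [15] showed that the error is at most a constant times the expected norm of the cost vector times the total variation of the right-hand side density. All these results concern a single recourse decision. To our knowledge, no such bound is available for three or more stages.

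Formally, we study the problem
$$\min_{x\in X}\{c^\top x+Q(x)\},\tag{1}$$
where $Q(x)$ is the minimal expected cost of $H$ recourse stages. In stage $t=1,\dots,H$ we observe random vectors $\xi_t$ and $h_t\in\mathbb R^{m_t}$, where $\xi_t$ includes a cost vector $q_t$ and a matrix $T_t$. We then pay $q_t^\top y_t$ for a decision satisfying
$$T_tx+\sum_{k<t}B_{tk}y_k+W_ty_t=h_t,\qquad y_t\in Y_t.\tag{2}$$
Here $Y_t$ consists of the points of a polyhedron $P_t:=\{y\in\mathbb R^{n_t}\mid A_ty\le b_t\}$ that are integer in prescribed coordinates. The data $A_t,b_t,W_t,B_{tk}$ are deterministic. The two-stage model corresponds to $H=1$.

Let $\mathbb E_t$ denote expectation given $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$, with $\mathbb E_0=\mathbb E$. Let $z=(z_1,\dots,z_H)$ collect the contributions of past recourse decisions to the constraints (2). Let $B_t$ be the block column whose $k$th block is $B_{kt}$ for $k>t$ and zero otherwise. Then $Q(x):=Q_1(0)$, where $Q_{H+1}:=0$ and
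$$\begin{aligned}
v_t(s,z)&:=\inf\{q_t^\top y+Q_{t+1}(z+B_ty)\mid W_ty=s,\ y\in Y_t\},\\
Q_t(z)&:=\mathbb E_{t-1}\big[v_t(h_t-T_tx-z_t,\,z)\big].
\end{aligned}\tag{3}$$
We suppress the dependence on $x$ and on the history of $\xi$. Note that $v_t(s,z)$ involves only the blocks $z_k$ with $k>t$. Replacing every $Y_t$ by $P_t$ gives the LP-relaxation $v_t^{\rm LP},Q_t^{\rm LP}$.

We make three contributions. First, we construct a convex set $C_t$, the *mean hull*, from $Y_t$ and $W_t$ alone. Replacing every $Y_t$ by $C_t$ gives a convex function $\hat Q$ with
$$\|Q-\hat Q\|_\infty\le 10(mn)^4\Delta^9\sum_{t=1}^H\Big(\mathbb E\|q_t\|_1+\beta(1+\beta)\Lambda\Big)\tau_t .$$
Here $m$ and $n$ bound the stage dimensions, $\Delta$ bounds the stage subdeterminants, $\beta$ measures the coupling matrices, $\Lambda$ bounds the expected dual prices of the LP-relaxation, and $\tau_t$ bounds the total variation of the density of $h_t$ (Theorem 2). Second, we obtain a feasible policy for (1) with a matching guarantee (Theorem 3). Third, we show that the order $\sum_t\tau_t$ is optimal among all convex approximations (Proposition 2).

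The results add to the two-stage theory as well. The constants in [10, 15] are sums over all dual feasible bases, whereas ours is an explicit polynomial. We also cover a class of models with deterministic or fully dependent right-hand side elements, a case raised as an open direction in [15].

We work under the following conditions.

**Assumption 1.** For every stage $t$,

- (a) $W_tY_t=\mathbb R^{m_t}$ and $v_t^{\rm LP}>-\infty$;
- (b) $\mathbb E\|q_t\|_1<\infty$, and the expectations defining $Q_t^{\rm LP}$ converge absolutely;
- (c) given $\xi_{[H]}$, the vectors $h_1,\dots,h_H$ are independent, and $h_t$ has a pdf $f_t$ that depends only on $\xi_{[t]}$;
- (d) $A_t$ and $W_t$ are integer matrices.

Parts (a) and (b) ask for complete recourse and a well-defined LP-relaxation. Part (c) places no restriction on the process $\xi$. For example, it covers an arbitrary observed scenario process whose right-hand sides are perturbed by independent noise. Part (d) does not concern $b_t$, $T_t$ or $B_{tk}$, which may be real.

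Conditional expectations are integrals against fixed Borel kernels, and statements about them hold for almost every history. The functions in (3) are lower semianalytic, so the integrals are defined and universally measurable near-optimal decisions exist [1, Propositions 7.47, 7.48 and 7.50].

Section 2 defines the approximation and explains why the two-stage bounds cannot be iterated. Section 3 analyzes one stage with a nonlinear objective. Section 4 derives the error bounds, and Section 5 concludes.

## 2. Problem definition

### 2.1. Convex approximation

Fix a stage and drop the index $t$. Let $M$ be the matrix obtained by stacking $A$ and $W$, and let $\Delta\ge1$ be the largest absolute value of a square subdeterminant of $M$. By Assumption 1(a), $W$ has rank $m$, so $m\le n$. Call $\pi\in\mathbb R^n$ *admissible* if $\pi^\top y$ is bounded below on $P$.

**Definition 1.** For admissible $\pi$ and $\delta\in\{1,\dots,\Delta\}$, let
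$$\gamma_\delta(\pi,u):=\inf\{\pi^\top y\mid y\in Y,\ Wy-u\in\delta\mathbb Z^m\},\qquad
\Gamma_\delta(\pi):=\delta^{-m}\int_{[0,\delta]^m}\gamma_\delta(\pi,u)\,du .$$
The *mean hull* of $Y$ is
$$C:=\{y\in\mathbb R^n\mid \pi^\top y\ge\Gamma_\delta(\pi)\text{ for all admissible }\pi\text{ and }\delta=1,\dots,\Delta\}.$$
The functions $\hat v_t$, $\hat Q_t$ and $\hat Q$ are defined by (3), with every $Y_t$ replaced by its mean hull $C_t$.

The function $\gamma_\delta(\pi,\cdot)$ is periodic. It is Borel, because its strict sublevel sets are $\sigma$-compact, and it is bounded by Lemma 3 below. The set $C$ is closed and convex. Taking for $-\pi^\top$ the rows of $A$ shows that $C\subseteq P$.

The inequality $\pi^\top y\ge\gamma_\delta(\pi,s)$ is a valid cut for the right-hand side $s$, in the spirit of Gomory's group relaxation [4]. The mean hull imposes the average of this cut over $s$. Averaging the group relaxation is the idea behind the shifted LP-relaxation of [10], where it is done for one cost vector at a time. The averaged cuts can remove feasible integer points, as do the inexact cuts of [12].

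For pure integer recourse with surplus variables, the approximating model is an explicit multistage stochastic *linear* program.

**Proposition 1.** Let $Y=\mathbb Z_+^{n-m}\times\mathbb R^m_+$, $A=-I$ and $W=[W'\ \ {-I}]$, with columns $W^j$. Let $D_\delta$ be the set of vectors $(\sum_r\phi_{rj})_{j=1}^n$, where $\phi\ge0$ satisfies
$$\sum_{j=1}^n\big(\phi_{r-W^j,\,j}-\phi_{rj}\big)=\delta^{-m}-\mathbf 1_{\{r=0\}},\qquad r\in(\mathbb Z/\delta\mathbb Z)^m .$$
Then $C=(0,\tfrac12\mathbf 1)+\bigcap_{\delta\le\Delta}D_\delta$. If $W'$ is totally unimodular, then $C=\{(y',w)\mid y'\ge0,\ w\ge\frac12\mathbf 1\}$.

*Proof.* The admissible vectors are $\pi=(\pi',\pi_w)\ge0$. A point $(y',w)$ is feasible for $\gamma_\delta(\pi,u)$ exactly when $w=w'+\lceil u\rceil-u$, with $(y',w')\in\mathbb Z^n_+$ and $W'y'-w'\equiv\lceil u\rceil \pmod\delta$. Consider the digraph on $(\mathbb Z/\delta\mathbb Z)^m$ with arcs $r\to r+W^j$ of length $\pi_j$. Then $\gamma_\delta(\pi,u)$ equals $\pi_w^\top(\lceil u\rceil-u)$ plus the distance from $0$ to $\lceil u\rceil$.

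The average distance is the minimum cost of sending $\delta^{-m}$ units from $0$ to each node. Hence $\Gamma_\delta(\pi)=\frac12\pi_w^\top\mathbf 1+\min_{y\in D_\delta}\pi^\top y$. Adding a constant flow to all arcs of one type shows that $D_\delta+\mathbb R^n_+=D_\delta$. The polyhedron $D_\delta$ is therefore described by its valid inequalities with $\pi\ge0$, which proves the first claim. In the totally unimodular case, $\Delta=1$ and $D_1=\mathbb R^n_+$. ∎

In the totally unimodular case one thus relaxes integrality and demands a surplus of $\frac12$ in each row. For $H=1$ this is the approximation of [11].

### 2.2. Error bounds

We measure dispersion as in [10, 15].

**Definition 2.** For a pdf $f$ on $\mathbb R^m$, let $V_i(s_{-i})$ be the total variation of $s_i\mapsto f(s)$ on $\mathbb R$, and put $\operatorname{TV}(f):=\sum_{i=1}^m\int V_i(s_{-i})\,ds_{-i}$. We write $\tau_t$ for a constant with $\operatorname{TV}(f_t)\le\tau_t$ almost surely.

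Equivalently, $\operatorname{TV}(f)$ is the sum of the expected total variations of the one-dimensional conditional densities. For independent normal components with standard deviation $\sigma$, it equals $m\sqrt{2/\pi}/\sigma$. We assume that every $\tau_t$ is finite. The only property we need is the standard translation estimate
$$\int|f(s+d)-f(s)|\,ds\le\operatorname{TV}(f)\,\|d\|_\infty ,\tag{4}$$
which follows from the one-dimensional case by shifting one coordinate at a time.

The following result is our point of comparison. It is not used in the proofs.

**Lemma 1** ([15, Theorem 2]). Let $H=1$ and $P=\mathbb R^n_+$, with $W$ integer and with complete and sufficiently expensive recourse. Let $q$ and $h$ be integrable, and let $h$ be independent of $(q,T)$, with a pdf $f$ whose one-dimensional conditional densities have bounded variation. Then the shifted LP-relaxation approximates $Q$ uniformly to within $K_0\,\mathbb E\|q\|_1\operatorname{TV}(f)$, for a constant $K_0$ that does not depend on $f$.

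It is natural to try to apply Lemma 1 backward in time. After one step, however, the stage objective contains a cost-to-go function and is no longer linear. Linearizing it produces a random cost vector that is a function of $h_t$, which violates the independence hypothesis.

Convexity of the objective does not repair this. Take $Y=\mathbb Z\times\mathbb R$, $W=[0\ \ 1]$ and the objective $|y_1-y_2/N|$. The value function is $v(s)=\operatorname{dist}(s/N,\mathbb Z)$. For any fixed distribution of $h$, the values of $\mathbb E\,v(h-x)$ at $x=0,N/2,N$ tend to $0,\frac12,0$ as $N\to\infty$, although $\Delta=1$ and the Lipschitz constant stays bounded.

We will therefore use the noise twice. The noise of the current stage averages out its integer effects, and the noise of later stages makes its objective smooth.

## 3. Properties of the value function approximation error

We continue with one stage. For a function $\varphi$, write
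$$D^2\varphi(s;d):=\varphi(s+d)+\varphi(s-d)-2\varphi(s).$$
If $\varphi$ is convex, then $d\mapsto D^2\varphi(s;d)$ is convex, even and non-negative, and it vanishes at $0$.

**Definition 3.** A convex function $F:\mathbb R^n\to\mathbb R$ is *$(G,L)$-regular* if, for all $y$ and $d$,
$$|F(y+d)-F(y)|\le G\|d\|_\infty,\qquad D^2F(y;d)\le L\|d\|_\infty^2 .$$

The second condition forces opposite directional derivatives to sum to zero. Hence $F$ is differentiable, and convexity gives
$$0\le F(y+d)-F(y)-\nabla F(y)^\top d\le L\|d\|_\infty^2.\tag{5}$$
In this section $F$ is $(G,L)$-regular. For $S\in\{Y,P,C\}$ we put
$$v_S(s):=\inf\{F(y)\mid Wy=s,\ y\in S\},$$
and we assume that $v_P>-\infty$. Then $v_P$ is finite and convex.

### 3.1. Proximity

The next two lemmas are versions of the proximity argument of Cook et al. [2].

**Lemma 2.** Every $d\in\mathbb R^n$ is a sum $\sum_l\mu_lg_l$ of at most $n$ terms, with $\mu_l>0$, $g_l\in\mathbb Z^n$ and $\|g_l\|_\infty,\|Mg_l\|_\infty\le\Delta$, such that every nonzero entry of $Mg_l$ has the sign of the corresponding entry of $Md$. If $a,a+d\in P$, then $a+\sum_l\nu_lg_l\in P$ whenever $0\le\nu_l\le\mu_l$.

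*Proof.* Append the identity matrix to $M$. The resulting matrix $M'$ has the same $\Delta$. The vectors $g$ for which every nonzero entry of $M'g$ has the sign of the corresponding entry of $M'd$ form a pointed polyhedral cone containing $d$. By Carathéodory's theorem, $d$ is a positive combination of at most $n$ extreme rays.

Each extreme ray lies in the kernel of $n-1$ independent rows of $M'$. It is therefore generated by a vector $g_l$ of signed minors of these rows, and the entries of $Mg_l$ are zero or signed $n\times n$ minors of $M'$. Finally, for each row $A_j$ of $A$, the number $A_j(a+\sum_l\nu_lg_l)$ lies between $A_ja$ and $A_j(a+d)$. ∎

**Lemma 3.** Let $a\in P$.

1. For every $y\in Y$ there is $y'\in Y$ with $Wy'=Wy$, $\ a+y-y'\in P$ and
$$\|y'-a\|_\infty\le n\Delta\max\{1,\|Wy-Wa\|_\infty\}.$$
2. For every $s'\in\mathbb R^m$ there is $a'\in P$ with $Wa'=s'$ and $\|a'-a\|_\infty\le\Delta\|s'-Wa\|_1$.

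Consequently, using only the Lipschitz property of $F$,
$$0\le v_Y-v_P\le n\Delta G,\qquad |v_P(s)-v_P(s')|\le\Delta G\|s-s'\|_1.\tag{6}$$

*Proof.* For part 1, decompose $y-a$ by Lemma 2 and put $y':=y-\sum_{l:\,Wg_l=0}\lfloor\mu_l\rfloor g_l$. If $Wg_l\neq0$, then integrality and the sign condition give $\mu_l\le\|Wy-Wa\|_\infty$. The three properties now follow from Lemma 2.

For part 2, write $P$ as the sum of a polytope and the cone $\{d\mid Ad\le0\}$. Since $WP=\mathbb R^m$, the matrix $W$ maps this cone onto $\mathbb R^m$. Decompose a vector $d$ with $Ad\le0$ and $Wd=\pm e_i$. One of the resulting vectors $g$ satisfies $Ag\le0$, $\|g\|_\infty\le\Delta$ and $Wg=\pm ke_i$ for an integer $k\ge1$. We obtain $a'$ by adding non-negative multiples of such vectors to $a$, one for each $i$.

The first bound in (6) follows from part 1, applied to any $y\in Y$ with $Wy=Wa$. The second follows from part 2. ∎

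### 3.2. Approximate periodicity

In [10, 15], the approximation error is exactly periodic deep inside the cone of an optimal basis. For a nonlinear objective there is no fixed family of such cones. The next lemma replaces this property. It turns a solution of a congruence into a solution of the corresponding equation, at an extra cost equal to a second difference. Put
$$\theta:=3mn\Delta^3,\qquad\rho:=mn\Delta\theta=3m^2n^2\Delta^4 .$$

**Lemma 4.** Let $a$ minimize $\pi^\top y$ over $P$, and let $s:=Wa$. Let $a_i^\pm\in P$ satisfy $Wa_i^\pm=s\pm\rho e_i$ for $i=1,\dots,m$. Then there is $\delta\in\{1,\dots,\Delta\}$ with the following property. Whenever $\|s'-s\|_\infty\le\Delta^2$, $y\in Y$ and $Wy-s'\in\delta\mathbb Z^m$, there is $y'\in Y$ with $Wy'=s'$, $\ \|y'-a\|_\infty\le n\Delta^3$ and
$$\pi^\top y'\le\pi^\top y+\frac1m\sum_{i=1}^m\pi^\top(a_i^++a_i^--2a).$$

*Proof.* Let $\bar a\in P$ be the average of the $2m$ points $a_i^\pm$. Then $W\bar a=s$, and the last term in the claim equals $2\pi^\top(\bar a-a)$. Let
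$$J:=\{j\mid b_j-A_j\bar a<\theta\},$$
and let $J_0\subseteq J$ index a basis of the span of the rows $A_j$, $j\in J$. The slack of $\bar a$ in any row is the average of the non-negative slacks of the points $a_i^\pm$. Therefore
$$|A_j(a_i^+-a_i^-)|<2m\theta,\qquad j\in J,\quad i=1,\dots,m.\tag{7}$$

*Step 1: the rows of $A_{J_0}$ and $W$ together are linearly independent.* Suppose not. Cramer's rule, applied to a minimal dependent set of rows, gives a non-trivial relation $u^\top W=\alpha^\top A_{J_0}$ with integer coefficients of absolute value at most $\Delta$. The rows of $A_{J_0}$ are independent, so $u_i\ne0$ for some $i$. Using $|J_0|\le n$ and (7), we get the contradiction
$$2\rho\le|u^\top W(a_i^+-a_i^-)|=|\alpha^\top A_{J_0}(a_i^+-a_i^-)|<2mn\Delta\theta=2\rho .$$

*Step 2: choice of $\delta$.* By Step 1, there is a nonsingular square submatrix of $M$ whose rows are those of $A_{J_0}$ and $W$. Let $\delta\le\Delta$ be the absolute value of its determinant. Cramer's rule gives $p_1,\dots,p_m\in\mathbb Z^n$, supported on its columns, with $A_{J_0}p_i=0$ and $Wp_i=\delta e_i$. Thus $A_jp_i=0$ for all $j\in J$. For any $j$, the number $A_jp_i$ is, up to sign, the determinant obtained by replacing row $i$ of $W$ by $A_j$ in that submatrix. Hence $|A_jp_i|\le\Delta$.

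*Step 3: moving $y$ close to $\bar a$.* Let $s'$ and $y$ be given. Decompose $y-\bar a=\sum_l\mu_lg_l$ by Lemma 2. Let $\nu_l\in[0,\delta)$ be the remainder of $\mu_l$ modulo $\delta$, and put $\tilde y:=\bar a+\sum_l\nu_lg_l$. Then $\tilde y\in P$ and $y-\tilde y\in\delta\mathbb Z^n$. It follows that
$$\tilde y\in Y,\qquad s'-W\tilde y\in\delta\mathbb Z^m,\qquad\|M(\tilde y-\bar a)\|_\infty\le n\delta\Delta .$$
Lemma 2 also gives $\bar a+y-\tilde y\in P$. By optimality of $a$,
$$\pi^\top\tilde y\le\pi^\top y+\pi^\top(\bar a-a).$$

*Step 4: correcting the right-hand side.* The vector $k:=(s'-W\tilde y)/\delta$ is integer, and $\|k\|_\infty\le\Delta^2+n\Delta\le2n\Delta^2$. Put $p:=\sum_ik_ip_i$, so that $W(\tilde y+p)=s'$. For $j\in J$ we have $A_jp=0$. For $j\notin J$,
$$|A_j(\tilde y-\bar a)|+|A_jp|\le n\Delta^2+2mn\Delta^3\le\theta\le b_j-A_j\bar a .$$
Hence $\tilde y+p\in Y$ and $\bar a-p\in P$. The latter gives $\pi^\top p\le\pi^\top(\bar a-a)$, and so
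$$\pi^\top(\tilde y+p)\le\pi^\top y+2\pi^\top(\bar a-a).$$

Finally, apply part 1 of Lemma 3 to $a$ and $\tilde y+p$. This yields $y'\in Y$ with $Wy'=s'$ and $\|y'-a\|_\infty\le n\Delta^3$. Since $a+\tilde y+p-y'\in P$, optimality of $a$ gives $\pi^\top y'\le\pi^\top(\tilde y+p)$. ∎

### 3.3. Local averages

Let $Z:=U_1+\dots+U_\Delta$, where the $U_\delta$ are independent and uniform on $[-\delta/2,\delta/2]^m$. Then $Z$ is symmetric, $\|Z\|_\infty\le\Delta^2$, and $Z$ is uniform modulo $\delta\mathbb Z^m$ for every $\delta\le\Delta$. In particular,
$$\mathbb E\,\gamma_\delta(\pi,s+Z)=\Gamma_\delta(\pi),\qquad s\in\mathbb R^m.\tag{8}$$
For simple integer recourse, adding a uniform variable to the right-hand side makes the expected value function exactly convex [6, 16]. We prove an approximate counterpart for general $Y$ and $F$. Define
$$\eta(s):=\frac1m\sum_{i=1}^mD^2v_P(s;\rho e_i).$$

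**Lemma 5.** For every $s\in\mathbb R^m$,
$$0\le\mathbb E\,v_Y(s+Z)-v_C(s)\le\eta(s)+n^2\Delta^6L .$$

*Proof.* We first reduce to the case in which minima are attained. For $\kappa>0$, the function $F(y)+\kappa(1+\|y\|_2^2)^{1/2}$ is $(G+\kappa n,L+\kappa n)$-regular. On $P$ we have $F(y)\ge v_P(Wy)$. Hence the perturbed function has bounded sublevel sets on every subset of $P$ on which $Wy$ is bounded. As $\kappa\downarrow0$, its three value functions decrease pointwise to those of $F$. By (6) and dominated convergence, it suffices to prove the lemma for the perturbed function, which we again call $F$.

*Lower bound.* By (6), the minimizers for $v_Y(s')$ with $\|s'-s\|_\infty\le\Delta^2$ lie in one compact set. They therefore admit a Borel selection $y(s')$ [1, Proposition 7.33]. Put $\bar y:=\mathbb E\,y(s+Z)$. Then $W\bar y=s$. Since $\pi^\top y(s')\ge\gamma_\delta(\pi,s')$, equation (8) gives $\bar y\in C$. By Jensen's inequality,
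$$v_C(s)\le F(\bar y)\le\mathbb E\,v_Y(s+Z).$$

*Upper bound.* Let $a$ and $a_i^\pm$ be minimizers for $v_P(s)$ and $v_P(s\pm\rho e_i)$. The constraints are polyhedral, so there is a multiplier $\lambda$ such that $a$ minimizes $\pi^\top y$ over $P$, where $\pi:=\nabla F(a)-W^\top\lambda$. Since $W(a_i^++a_i^--2a)=0$, convexity gives
$$\pi^\top(a_i^++a_i^--2a)=\nabla F(a)^\top(a_i^++a_i^--2a)\le D^2v_P(s;\rho e_i).$$

Take $\delta$ from Lemma 4, and note that it does not depend on $Z$. Let $y$ be feasible for $\gamma_\delta(\pi,s+Z)$, and let $y'$ be the point provided by that lemma for $s'=s+Z$. By (5),
$$\begin{aligned}
v_Y(s+Z)\le F(y')&\le F(a)+\lambda^\top Z+\pi^\top(y'-a)+n^2\Delta^6L\\
&\le F(a)+\lambda^\top Z+\pi^\top(y-a)+\eta(s)+n^2\Delta^6L .
\end{aligned}$$
Taking the infimum over $y$ and then the expectation, we obtain
$$\mathbb E\,v_Y(s+Z)\le F(a)+\Gamma_\delta(\pi)-\pi^\top a+\eta(s)+n^2\Delta^6L .$$
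On the other hand, every $y\in C$ with $Wy=s$ satisfies
$$F(y)\ge F(a)+\pi^\top(y-a)\ge F(a)+\Gamma_\delta(\pi)-\pi^\top a .$$
The last two inequalities prove the upper bound. ∎

Combining $C\subseteq P$, the lower bound in Lemma 5, and (6) gives the uniform estimate
$$0\le v_C-v_P\le n\Delta G+m\Delta^3G\le2n\Delta^3G.\tag{9}$$

## 4. Error bounds

### 4.1. A single stage

We first observe that dispersion makes second differences small on average.

**Lemma 6.** Let $\varphi$ be $\ell$-Lipschitz with respect to $\|\cdot\|_1$, and let $h$ have pdf $f$. Then $\mathbb E\,D^2\varphi(h;d)\le\ell\operatorname{TV}(f)\|d\|_1^2$ for all $d$.

*Proof.* The expectation equals $\int\big(\varphi(s+d)-\varphi(s)\big)\big(f(s)-f(s+d)\big)\,ds$. Now apply (4). ∎

**Theorem 1.** Let $F$ be $(G,L)$-regular with $v_P>-\infty$. Let $h$ have pdf $f$, and suppose that $\mathbb E|v_P(h)|<\infty$. Then
$$\big|\mathbb E\,v_Y(h)-\mathbb E\,v_C(h)\big|\le K\big(G\operatorname{TV}(f)+L\big),\qquad K:=10(mn)^4\Delta^9 .$$

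*Proof.* Both expectations are finite by (6) and (9). Put $\psi:=v_Y-v_P$. By symmetry of $Z$,
$$v_Y(s)-v_C(s)=\big[\psi(s)-\mathbb E\,\psi(s+Z)\big]-\tfrac12\mathbb E\,D^2v_P(s;Z)+\big[\mathbb E\,v_Y(s+Z)-v_C(s)\big].$$
By (4) and (6), the integral of the first bracket against $f$ has absolute value at most $n\Delta^3G\operatorname{TV}(f)$.

Next, $Z$ is the average of the vectors $mZ_ie_i$, and $|mZ_i|\le\rho$. Hence $0\le D^2v_P(s;Z)\le\eta(s)$. By Lemma 5, the last two terms have opposite signs, and their sum has absolute value at most $\eta(s)+n^2\Delta^6L$. Lemma 6 and (6) give
$$\mathbb E\,\eta(h)\le\rho^2\Delta G\operatorname{TV}(f)=9(mn)^4\Delta^9G\operatorname{TV}(f).$$
Adding these bounds proves the theorem. ∎

For a linear objective we have $G=\|q\|_1$ and $L=0$, and the bound has the form of Lemma 1. The example in Section 2.2 shows that the term $L$ cannot be omitted in general.

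### 4.2. Multiple stages

From now on, $m,n,\Delta$ denote maxima over the stages, and $K:=10(mn)^4\Delta^9$. For $k>t$, put
$$\beta_{kt}:=\max\{\|B_{kt}d\|_1\mid\|d\|_\infty\le1\}.$$
Let $\beta$ be the largest of the sums $\sum_{k>t}\beta_{kt}$ and $\sum_{t<k}\beta_{kt}$. If only consecutive stages are coupled, then $\beta=\max_t\beta_{t+1,t}$.

Let $\Lambda_t$ be an integrable function of $\xi_{[t]}$ such that
$$|v_t^{\rm LP}(s,z)-v_t^{\rm LP}(s',z)|\le\Lambda_t\|s-s'\|_1\qquad\text{for all }x,z,s,s' .$$
Put $\Lambda:=\max_{t\ge2}\mathbb E\Lambda_t$, with $\beta=\Lambda=0$ if $H=1$. Define
$$G_t:=\|q_t\|_1+\sum_{k>t}\beta_{kt}\,\mathbb E_t\Lambda_k,\qquad L_t:=\beta\sum_{k>t}\beta_{kt}\,\tau_k\,\mathbb E_t\Lambda_k .$$

Such functions $\Lambda_t$ always exist. Indeed, suppose they are given for $k>t$. Lipschitz bounds are preserved by infima and expectations, so the stage-$t$ objective of the LP-relaxation is $G_t$-Lipschitz. By (6), we may take $\Lambda_t=\Delta G_t$.

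This worst-case choice can grow exponentially with the horizon, but better choices are often available. For example, suppose that each row of (2) has unbounded continuous shortage and surplus variables that occur in no other constraint. Then their largest unit cost is a valid $\Lambda_t$, whatever the horizon.

The next lemma shows that the noise of later stages supplies the smoothness required in Theorem 1.

**Lemma 7.** The functions $\hat Q_t$ are finite and jointly convex in $(x,z)$. For every $x$ and $z$, the objective
$$F_t(y):=q_t^\top y+\hat Q_{t+1}(z+B_ty)$$
is $(G_t,L_t)$-regular, and its value function $v_P$ differs from $v_t^{\rm LP}(\cdot,z)$ by a bounded function.

*Proof.* We prove the following three statements by backward induction on $t$.

1. $\hat Q_t$ is jointly convex in $(x,z)$.
2. $0\le\hat Q_t-Q_t^{\rm LP}\le R_t:=2n\Delta^3\sum_{k\ge t}\mathbb E_{t-1}G_k$.
3. If $d$ is supported on a single block $k\ge t$, then
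$$|\hat Q_t(z+d)-\hat Q_t(z)|\le\mathbb E_{t-1}[\Lambda_k]\,\|d\|_1,\qquad D^2\hat Q_t(z;d)\le\tau_k\,\mathbb E_{t-1}[\Lambda_k]\,\|d\|_1^2 .$$

They are trivial for $t=H+1$. Suppose that they hold for $t+1$.

Changing the blocks of $z+B_ty$ one at a time shows that $F_t$ is $G_t$-Lipschitz. For the second differences, let $d\in\mathbb R^{n_t}$. For each $k>t$ with $\beta_{kt}>0$, let $d^k$ have $k$th block $(\beta/\beta_{kt})B_{kt}d$ and all other blocks zero. Then $\|d^k\|_1\le\beta\|d\|_\infty$ and $B_td=\sum_k(\beta_{kt}/\beta)d^k$, with weights summing to at most one. Since second differences are convex in the direction,
$$D^2F_t(y;d)\le\sum_k\frac{\beta_{kt}}\beta D^2\hat Q_{t+1}(z+B_ty;d^k)\le L_t\|d\|_\infty^2 .$$
Thus $F_t$ is $(G_t,L_t)$-regular.

By statement 2 for $t+1$, the value function $v_P$ of $F_t$ lies between $v_t^{\rm LP}(\cdot,z)$ and $v_t^{\rm LP}(\cdot,z)+R_{t+1}$. Hence (9) gives
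$$0\le\hat v_t-v_t^{\rm LP}\le R_{t+1}+2n\Delta^3G_t.\tag{10}$$
Taking expectations proves statement 2 for $t$. Statement 1 follows because partial minimization over a convex set, affine substitution and expectation all preserve convexity.

For statement 3, we first show that $\hat v_t(\cdot,z)$ is $\Lambda_t$-Lipschitz. By convexity, for $N\ge1$,
$$\hat v_t(s+u,z)-\hat v_t(s,z)\le\frac{\hat v_t(s+Nu,z)-\hat v_t(s,z)}N .$$
By (10), the upper limit of the right-hand side as $N\to\infty$ is at most $\Lambda_t\|u\|_1$, as required.

Now let $k=t$. The block $z_t$ enters (3) only as a shift of $h_t$. Both inequalities therefore follow from this Lipschitz bound and Lemma 6, applied conditionally on $\xi_{[t]}$.

Finally, let $k>t$. For every $y\in C_t$ with $W_ty=s$, the induction hypothesis gives
$$\hat v_t(s,z+d)+\hat v_t(s,z-d)\le2F_t(y)+\tau_k\,\mathbb E_t[\Lambda_k]\,\|d\|_1^2 .$$
Taking the infimum over $y$ and then the expectation proves the second inequality. The first passes through the infimum and the expectation in the same way. ∎

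We can now prove the main result.

**Theorem 2.** Under Assumption 1, the function $\hat Q$ is convex, and
$$\|Q-\hat Q\|_\infty\le\varepsilon:=K\sum_{t=1}^H\Big(\mathbb E\|q_t\|_1+\beta(1+\beta)\Lambda\Big)\tau_t .$$

*Proof.* Convexity follows from Lemma 7. Fix $x$, put $\varepsilon_t:=K(G_t\tau_t+L_t)$, and define
$$\tilde v_t(s,z):=\inf\{q_t^\top y+\hat Q_{t+1}(z+B_ty)\mid W_ty=s,\ y\in Y_t\}.\tag{11}$$
Fix $z$. Given $\xi_{[t]}$, the objective in (11) is deterministic, and $s_t:=h_t-T_tx-z_t$ has a pdf with total variation at most $\tau_t$. By Lemma 7 and Assumption 1(b), Theorem 1 applies and gives
$$\big|\mathbb E_t\,\tilde v_t(s_t,z)-\mathbb E_t\,\hat v_t(s_t,z)\big|\le\varepsilon_t.\tag{12}$$

We claim that $\sup_z|Q_t(z)-\hat Q_t(z)|\le\sum_{k\ge t}\mathbb E_{t-1}\varepsilon_k$. This is trivial for $t=H+1$. If it holds for $t+1$, then $|v_t-\tilde v_t|\le\sum_{k>t}\mathbb E_t\varepsilon_k$, because the two problems have the same feasible set. Combining this with (12) and applying $\mathbb E_{t-1}$ proves the claim for $t$.

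Hence $|Q(x)-\hat Q(x)|\le\sum_t\mathbb E\varepsilon_t$. By the definition of $\beta$,
$$\mathbb E\,G_t\le\mathbb E\|q_t\|_1+\beta\Lambda,\qquad\sum_t\mathbb E\,L_t\le\beta^2\Lambda\sum_k\tau_k .$$
Thus $\sum_t\mathbb E\varepsilon_t\le\varepsilon$, and this bound does not depend on $x$. ∎

The stage errors add up without being multiplied along the horizon. With bounded costs, coupling and dual prices, and with normal noise of standard deviation $\sigma$, the error is $O(H/\sigma)$. By contrast, the LP-relaxation can have an error of order $H$ however large $\sigma$ is, as $H$ uncoupled simple integer recourse stages show.

The convex model does not itself produce integer decisions. We obtain them by using its cost-to-go functions in single-stage mixed-integer problems. Expected policy costs are understood as iterated conditional expectations, as in (3).

**Theorem 3.** Suppose that Assumption 1 holds and that (1) has a finite optimal value. Let $\alpha>0$, and let $\hat x$ minimize $c^\top x+\hat Q(x)$ over $X$ to within $\alpha$. In each stage, choose $y_t\in Y_t$ measurably so that it solves (11), at the current $(s_t,z)$, to within $\alpha$. This policy is feasible, and its expected cost exceeds the optimal value of (1) by at most $2\varepsilon+(H+1)\alpha$.

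*Proof.* Feasibility holds by construction. The cost-to-go of the policy satisfies $J_{H+1}=0$ and
$$J_t(z)=\mathbb E_{t-1}\big[q_t^\top y_t+J_{t+1}(z+B_ty_t)\big].$$
By the choice of $y_t$, we have $q_t^\top y_t+\hat Q_{t+1}(z+B_ty_t)\le\tilde v_t(s_t,z)+\alpha$. Backward induction with (12) therefore gives
$$Q_t\le J_t\le\hat Q_t+\sum_{k\ge t}(\mathbb E_{t-1}\varepsilon_k+\alpha).$$
The total cost is thus at most $c^\top\hat x+\hat Q(\hat x)+\varepsilon+H\alpha$. By Theorem 2 and the choice of $\hat x$, the quantity $c^\top\hat x+\hat Q(\hat x)$ exceeds the optimal value by at most $\varepsilon+\alpha$. ∎

### 4.3. Sharpness and scope

One might hope that another convex approximation has an error of smaller order when the densities are smooth. This fails already for three stages, that is, for $H=2$.

**Proposition 2.** For every even $H$ there is a model with $m=\Delta=\beta=\Lambda=1$, $n=3$ and $\|q_t\|_1\le2$ that has the following property. If the $h_t$ are independent and $N(0,\sigma^2)$-distributed with $\sigma\ge1$, then every convex function $\tilde Q$ satisfies
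$$\|Q-\tilde Q\|_\infty\ge\frac1{40}\sum_{t=1}^H\operatorname{TV}(f_t).$$

*Proof.* Let $x\in\mathbb R$. Each odd stage has variables $y_t^\pm\ge0$ and $w_t\in\{0,1\}$, zero costs, and the constraint $y_t^+-y_t^-=h_t$. Each even stage has variables $y_t^\pm\ge0$ with unit costs, and the constraint $x+w_{t-1}+y_t^+-y_t^-=h_t$.

Let $f$ be the common pdf and put $\Phi(x):=\mathbb E|h_1-x|$. Then
$$Q(x)=\tfrac H2\min\{\Phi(x),\Phi(x+1)\}.$$
The function $\Phi$ is even, and $\Phi''=2f$. Hence $Q(-1)=Q(0)=\frac H2\Phi(0)$, while
$$Q(-\tfrac12)=\tfrac H2\Phi(\tfrac12)\ge\tfrac H2\Phi(0)+\tfrac H8f(\tfrac12).$$
Midpoint convexity of $\tilde Q$ gives $\|Q-\tilde Q\|_\infty\ge Hf(\frac12)/16$. The claim follows from $f(\frac12)\ge e^{-1/8}f(0)$ and $\operatorname{TV}(f)=2f(0)$. ∎

Because Theorem 2 allows side constraints and real coupling matrices, several other models can be brought into its form. In each case, Assumption 1 and the parameters refer to the reformulated model.

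*Deterministic and fully dependent right-hand sides.* Deterministic rows that involve only $y_t$ belong to $A_ty\le b_t$, and $K$ does not depend on $b_t$. More generally, let $H=1$, $h=h^0+D\omega$ and $T=DT'$, where $D$ is an integer matrix and $\omega$ has a pdf. Introduce free continuous variables $u$, with side constraints $Wy-Du=h^0$ and random constraints $T'x+u=\omega$. The bound then involves only the total variation of the pdf of $\omega$. Some restriction on $T$ is necessary: a noise-free row $y\ge x$, with $y\in\mathbb Z_+$ at unit cost, adds $\max\{\lceil x\rceil,0\}$ to $Q$, whatever the noise in the other rows.

*Autoregressive right-hand sides.* Let $h_t=\sum_{k<t}\Psi_{tk}h_k+\omega_t$, with independent innovations $\omega_t$. Substitute the left-hand side of (2) for each $h_k$. This gives a model of the same form, with right-hand sides $\omega_t$ and the same mean hulls.

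*Integer-valued right-hand sides.* Suppose that $x$, $T_t$, $B_{tk}$, $h_t$ and all recourse variables are integer, and that $W_tY_t=\mathbb Z^{m_t}$. Add to $h_t$ an independent vector that is uniform on $(-\frac12,\frac12)^{m_t}$. Add to the left-hand side of (2) a cost-free continuous variable in $[-\frac12,\frac12]^{m_t}$. This variable must absorb the added noise exactly, so $Q(x)$ is unchanged. If $h_t$ has probability mass function $p$, then the new pdf has total variation $\sum_i\sum_k|p(k+e_i)-p(k)|$. For Poisson demand with mean $\mu$, this is $O(\mu^{-1/2})$.

## 5. Conclusion

We have shown that a multistage MIR model with dispersed right-hand sides is uniformly close to the convex model obtained by replacing each feasible set by its mean hull. The same sets serve for all costs, distributions and horizons, and they are polyhedra for pure integer recourse. The error bound is additive over the stages and of optimal order, and it carries over to a feasible policy.

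Several limitations remain. The constant $K$ is polynomial but large, and we have not tried to optimize it. Outside the setting of Proposition 1, evaluating an inequality of the mean hull requires averaging the values of mixed-integer programs, and we make no claim that this can be done efficiently. Finally, our proof needs the right-hand side noise to be conditionally independent, possibly after a linear transformation. It would be interesting to know which rate holds under general nonlinear dependence, and whether a similar bound holds for nested risk measures such as those in [5].

## References

[1] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[2] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34 (1986), 251–264.

[3] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. *Proceedings of SODA*, 2026. (Convex extensibility of integer value functions on residue classes, a deterministic relative of Lemma 4.)

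[4] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications* 2 (1969), 451–558.

[5] V. Guigues. Convergence analysis of sampling-based decomposition methods for risk-averse multistage stochastic convex programs. arXiv:1408.4439, 2014.

[6] W. K. Klein Haneveld, L. Stougie and M. H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Mathematical Programming* 108 (2006), 435–473.

[7] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245, 2026.

[8] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026. (Extends the periodic convexity of [3] to separable convex objectives.)

[9] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming* 52 (1991), 359–375.

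[10] W. Romeijnders, R. Schultz, M. H. van der Vlerk and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization* 26 (2016), 426–447.

[11] W. Romeijnders, M. H. van der Vlerk and W. K. Klein Haneveld. Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming* 157 (2016), 3–46.

[12] W. Romeijnders and N. van der Laan. Inexact cutting planes for two-stage mixed-integer stochastic programs. Optimization Online, 2018.

[13] W. Romeijnders and N. van der Laan. Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs. Optimization Online, 2024.

[14] E. R. van Beesten and W. Romeijnders. Convex approximations for two-stage mixed-integer mean-risk recourse models with conditional value-at-risk. *Mathematical Programming* 181 (2020), 473–507.

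[15] E. R. van Beesten and W. Romeijnders. Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. arXiv:2206.01605, 2022.

[16] E. R. van Beesten, W. Romeijnders and D. P. Morton. Pragmatic distributionally robust optimization for simple integer recourse models. arXiv:2206.13250, 2022.

[17] N. van der Laan and W. Romeijnders. A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Mathematical Programming* 190 (2021), 761–794.

[18] N. van der Laan, W. Romeijnders and M. H. van der Vlerk. Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Computational Management Science* 15 (2018), 325–349.

[19] J. Zou, S. Ahmed and X. A. Sun. Stochastic dual dynamic integer programming. *Mathematical Programming* 175 (2019), 461–502.
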